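# Geometric Weights in Single-Qubit Activations: Pisot Obstructions and Salem Towers

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum-inspired Kolmogorov–Arnold networks use a weighted single-qubit re-uploading circuit, called DARUAN, as their activation function. With weights $1,2,4,\dots$, a circuit of depth $r$ has access to every integer frequency below $2^r$, which suggests that accuracy $\varepsilon$ might cost only $O(\log(1/\varepsilon))$ layers. We study what circuits with weights $1,q,q^2,\dots$ actually approximate, even when layers may be switched off. They are universal if and only if $q<2$ and $q$ is not a Pisot number. In particular, the ratio $2$ and the golden ratio fail at every depth and on every interval. Every remaining algebraic ratio needs depth exponential in a power of $1/\varepsilon$ to approximate the unit ball of $C^s$. For a Salem ratio, the optimal depth is a tower of exponentials of height $\varepsilon^{-1/s+o(1)}$. Equal weights need only $O(\varepsilon^{-1/s})$ layers.

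## 1 Introduction

A data re-uploading circuit alternates trainable gates with rotations by multiples of its input [1]. The output is a trigonometric sum whose possible frequencies are the signed sums of the encoding weights [2]. Geometric weights make this set exponentially large, and they have been proposed several times for that reason [3, 4].

Jiang, Huang, Chen and Goan [5] use one such circuit, a DARUAN, on each edge of a Kolmogorov–Arnold network, and refine it by appending layers. Their Theorem 2.2(d) shows that, for weights $1,2,4,\dots$, the span of the accessible frequencies approximates smooth functions to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ layers. They also show that no nonzero accessible frequency is forced to have a vanishing coefficient. They point out that these are capacity statements: a bound for the circuit itself would need an argument that realizes the coefficients.

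The approximation theorems that we know for one qubit concern equal or freely chosen weights. Both choices are universal [6, 7, 8], and equal weights realize every real trigonometric polynomial bounded by one [7, 9]. Recent work quantifies the cost of replacing tunable weights by equal ones [10, 11] and the effect of restricting the trainable gates [12]. Exponential encodings have been studied through average coefficient profiles [13] and tensor-network descriptions [14]. We know of no earlier result that decides which geometric ratios are universal, or that determines the depth they require.

In this work we ask whether appending geometric layers converges at all, and how fast. The answer depends on the algebraic conjugates of the ratio.

| Ratio | Least depth $r$ for error $\varepsilon$ on the $C^s$ ball |
|---|---|
| $q=1$ (known) | $r=O(\varepsilon^{-1/s})$ |
| $1<q<2$ algebraic, neither Pisot nor Salem | $\log r=\varepsilon^{-\Theta(1)}$ |
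| $1<q<2$ Salem | $\log^* r=\varepsilon^{-1/s+o(1)}$ |
| $q$ Pisot, or $q\ge2$ | none, for small $\varepsilon$ |

Here $\log^*r$ is the number of logarithms needed to bring $r$ to at most $1$.

The main contribution is the lower bounds. We construct a Boolean cube of inputs on which long blocks of layers are almost blind to many coordinates. A block is then described by a short table of rotations, however many parameters it contains. The upper bounds combine quantum signal processing with theorems of Akiyama and Komornik [15] and Feng [16] on signed sums of powers.

## 2 Results

### 2.1 Geometric DARUANs

Let $S(x)=e^{-ix\sigma_z/2}$. Numbering layers from zero, a DARUAN of depth $r$ is
$$
f(x)=\langle0|U(x)^\dagger\sigma_zU(x)|0\rangle,\qquad
U(x)=W^{(r)}S(w_{r-1}x)\cdots W^{(1)}S(w_0x)W^{(0)},
$$
with arbitrary $W^{(\ell)}\in SU(2)$.

For $q>1$, let $\mathcal D_r(q)$ be the set of outputs with $w_\ell\in\{0,q^\ell\}$. A layer of weight zero is *switched off*; it still counts toward the depth. A circuit is *full* if no layer is switched off. The geometric family of [5] consists of the full circuits with $q=2$. Both classes increase with $r$, since a final encoding gate commutes with the measurement.

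Fix a compact interval $I$ of length $L>0$. A family is *universal on $I$* if its outputs, over all depths, are dense in the unit ball of the real space $C(I)$.

For rates, assume $L\le2\pi$ and fix an integer $s\ge1$. Let $\mathcal F_s$ consist of the $2\pi$-periodic $C^s$ functions whose derivatives of orders $0,\dots,s$ are bounded by one, and put
$$
E_r(q)=\sup_{g\in\mathcal F_s}\ \inf_{f\in\mathcal D_r(q)}\|f-g\|_{C(I)}.
$$

An algebraic integer $q>1$ is *Pisot* if its other conjugates lie in the open unit disc. It is *Salem* if they lie in the closed disc and at least one lies on the circle. If an algebraic number $q$ has primitive minimal polynomial $a_*\prod_{i=1}^d(z-q_i)$ with $a_*>0$, its *Mahler measure* is
$$
M=a_*\prod_{i=1}^d\max(1,|q_i|).
$$
Positive constants $c,C$ may depend on $q,s,I$ and on the parameter $\eta$ below.

### 2.2 Universality

**Theorem 2.1 (Universal geometric ratios).** *Let $q>1$, and let $I$ be any nondegenerate compact interval.*

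*(a) If $q<2$ and $q$ is not Pisot, then $\bigcup_r\mathcal D_r(q)$ is universal on $I$.*

*(b) If $q\ge2$ or $q$ is Pisot, then for every $\varepsilon>0$ there is a smooth $g$ with $|g|\le1$ such that*
$$
\|f-g\|_{C(I)}\ge1-\varepsilon\qquad\text{for all } r \text{ and all } f\in\mathcal D_r(q).
$$
*If $L\le2\pi$, then also $\inf_rE_r(q)>0$.*

See Appendix A.1 for the proof.

**Remark 2.1 (Source of the obstruction).** For $q=2$ and $L<2\pi$, the accessible exponentials span a dense subspace of $C(I)$. Even so, some targets are approximated hardly better than by the zero function. The failure comes entirely from the coupling between coefficients.

For the ratio $2$ there is an explicit example, which survives any trainable output scale and bias.

**Proposition 2.2 (An explicit error floor).** *Let $g(x)=\sum_{j=1}^7\cos(9jx)$. For all $r$, all $f\in\mathcal D_r(2)$ and all $\lambda,\lambda_0\in\mathbb R$,*
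$$
\|\lambda f+\lambda_0-g\|_{L^2(0,2\pi)}\ge7^{-1/2}\|g\|_{L^2(0,2\pi)}.
$$

All frequencies of $g$ are accessible at depth six, yet the relative error exceeds $37\%$ at every depth. The proof, in Appendix A.2, uses the matrix-product structure familiar from [14].

### 2.3 Approximation rates

**Theorem 2.3 (Rates for algebraic ratios).** *Let $q\in(1,2)$ be algebraic and not Pisot. The following bounds hold for all sufficiently large $r$.*

*(a) If $q$ is Salem and $n=\log^*r$, then*
$$
c\,(n\log^2n)^{-s}\le E_r(q)\le C\,(n/\log n)^{-s}.
$$

*(b) Otherwise, put $\kappa=\log M/\log q>1$. For every $\eta>0$,*
$$
c\,(\log r)^{-\kappa s-\eta}\le E_r(q)\le C\left(\frac{\log r}{\log\log r}\right)^{-s}.
$$

The lower bounds are proved in Appendix A.3 and the upper bounds in Appendix A.4. All our lower bounds apply in particular to full circuits. For many ratios, universality does not require switching either.

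**Proposition 2.4 (Full circuits).** *Full circuits are universal on every compact interval for every non-Pisot $q\in(1,\sqrt2]$, and for almost every $q\in(\sqrt2,2)$. For $q=\sqrt2$, their worst-case error on $\mathcal F_s$ is at most $C(\log r)^{-s}$.*

**Remark 2.2 (Examples).** Lehmer's number $q=1.17628\ldots$ is Salem. Its full circuits are therefore universal, but need a depth that is at least a tower of height $\varepsilon^{-1/s+o(1)}$. For $q=\sqrt2$, the worst-case error of full circuits lies between $c(\log r)^{-2s-\eta}$ and $C(\log r)^{-s}$.

### 2.4 General weight sequences

Universality on all intervals at once has a spectral characterization, in terms of the tails of the weight sequence.

**Proposition 2.5 (Tail criterion).** *Fix any sequence $(w_\ell)_{\ell\ge0}$ of positive weights, and allow layers to be switched off. The resulting family is universal on every compact interval if and only if, for every $k$, the set*
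$$
\Omega_k=\Big\{\sum_{\ell=k}^{n}m_\ell w_\ell:\ n\ge k,\ m_\ell\in\{0,\pm1\}\Big\}
$$
*is dense in $\mathbb R$.*

Propositions 2.4 and 2.5 are proved in Appendix A.5.

## 3 Discussion

The capacity theorem of [5] is correct as stated, but Theorem 2.1 shows that no coefficient-realization argument can complete it for the binary weights. Nor does another algebraic ratio help: by Theorem 2.3, each is at least stretched-exponentially more expensive than equal weights.

These results concern one activation with geometric weights. They do not limit networks that combine many activations, or circuits whose weights are trained freely.

Three questions remain open.

1. In Theorem 2.3(b), the exponent of $\log r$ is only located between $s$ and $\kappa s$.
2. For transcendental $q<2$, we prove universality but no rate.
3. The classification is complete only when layers may be switched off. Some non-Pisot $q<2$ have a discrete set of sums $\sum\pm q^\ell$ [17], and we do not know whether their full circuits are universal.

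## 4 Methods

### 4.1 Bloch representation

Let $Z(t)$ be the rotation of $\mathbb R^3$ through angle $t$ about $\mathbf e=(0,0,1)^\top$. The outputs of depth $r$ are exactly
$$
f(x)=\mathbf e^\top R_rZ(w_{r-1}x)\cdots R_1Z(w_0x)R_0\mathbf e,\qquad R_\ell\in SO(3).
$$
Translations of $x$ can be absorbed into the $R_\ell$, so we take $I=[0,L]$.

Write $\|t\|_{\mathbb T}$ for the distance from $t$ to $2\pi\mathbb Z$. Then $\|Z(t)-Z(t')\|\le\|t-t'\|_{\mathbb T}$. Replacing factors by other rotations changes the output by at most the sum of the operator-norm changes.

Cutting the circuit before layer $k$ gives
$$
f(x)=u(x)\cdot v(x),\qquad v(x)=R_kZ(w_{k-1}x)\cdots R_0\mathbf e. \tag{4.1}
$$
Both $u$ and $v$ are unit vectors. The frequencies of $v$ are $\{0,\pm1\}$-combinations of the first $k$ weights, and those of $u$ are such combinations of the remaining weights.

### 4.2 Merging layers

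Call a polynomial *ternary* if its coefficients lie in $\{0,\pm1\}$. We use the following published results.

- **(F1)** Every real trigonometric polynomial $T$ of degree at most $D$ with $|T|\le1$ is the output of a depth-$D$ circuit with all weights $1$ [7, 9]. Indeed, the Fejér–Riesz theorem writes $(1\pm T)/2$ as squared moduli of polynomials of degree at most $D$, and [9, Theorem 3] realizes this pair as the output state, up to a phase.
- **(F2)** The values of ternary polynomials at $q>1$ are dense in $\mathbb R$ if and only if $q<2$ and $q$ is not Pisot [16, Theorem 1.2].
- **(F3)** If $1<q<2$ and $\alpha\ne q$ is complex with $|\alpha|>1$, there are $s_i\in\{0,\pm1\}$ with $\sum_{i\ge0}s_iq^{-i}=0$ and $\sum_{i\ge0}s_i\alpha^{-i}\ne0$ [15, Proposition 3.2(a)].
- **(F4)** The sums $\sum_{\ell=0}^n\pm q^\ell$, $n\ge0$, are dense in $\mathbb R$ for non-Pisot $q\in(1,\sqrt2]$ [15, Theorem 1.5], and for almost every $q\in(\sqrt2,2)$ [18].

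**Lemma 4.1 (Merging).** *Suppose there are $D$ disjoint intervals of layers in $[0,r)$, each carrying a $\{0,\pm1\}$-combination of its weights within $\delta$ of a number $\nu$. For every $T$ as in (F1), some depth-$r$ output is within $DL\delta$ of $T(\nu x)$ on $I$. The circuit can be taken full if the intervals are adjacent and no coefficient is zero.*

*Proof.* The rotation $X=\operatorname{diag}(1,-1,-1)$ satisfies $XZ(t)X=Z(-t)$. Conjugate the layers with coefficient $-1$ by $X$, and switch off those with coefficient $0$. Each interval then implements $Z(\nu'x)$ with $|\nu'-\nu|\le\delta$. Substitute these gates into (F1), and switch off the layers between intervals. Layers before the first interval or after the last need no switching, because $Z(t)$ fixes $\mathbf e$. ∎

For rates we need a quantitative form of (F2), and crude estimates suffice. Let $\Delta(n)$ be the least positive value at $q$ of a ternary polynomial of degree less than $n$.

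**Lemma 4.2 (Small values).** *Let $q\in(1,2)$ be algebraic and not Pisot, and let $n\ge3$. Then $\Delta(n)\ge e^{-Cn}$. If $q$ is Salem, then $\Delta(n)\le C/\log\log n$. Otherwise $\Delta(n)\le Ce^{-cn}$.*

This auxiliary lemma is derived from (F2) and (F3) in Appendix A.6.

### 4.3 Counting sign patterns

Assume $L\le2\pi$. Let $N=2^p$, and divide $I$ into $N$ cells of length $h=L/N$. The middle half of a cell is its *core*.

For $\sigma\in\{\pm1\}^N$, let $g_\sigma$ be a signed sum of rescaled copies of one smooth bump, supported inside the cells, with $|g_\sigma|\le1$ and $g_\sigma=\sigma_j$ on core $j$. Put $\gamma=c_0N^{-s}$, with $c_0$ small enough that the periodic extension of $2\gamma g_\sigma$ lies in $\mathcal F_s$.

Say that $f$ *fits* $\sigma$ if $\sigma_jf>\gamma$ on core $j$ for every $j$. If no $f\in\mathcal D_r(q)$ fits $\sigma$, then
$$
E_r(q)\ge\gamma,\qquad \inf_{f\in\mathcal D_r(q)}\|f-g_\sigma\|_{C(I)}\ge1-\gamma. \tag{4.2}
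$$

The next lemma is a counting argument in the tradition of Shannon [19]. It counts the values taken by blocks of layers, so the lengths of the blocks do not enter.

**Lemma 4.3 (Blocks with few visible bits).** *Partition the layers $p^2\le\ell<r$ into $m\ge1$ intervals, called blocks. Give each block $B$ a set $V_B\subseteq\{1,\dots,p\}$ of at most $\mu$ visible bits. Let $\mathcal H_i$ be the union of the blocks with $i\notin V_B$. Suppose that for each $i$ there is a real $\tau_i$ with*
$$
|\tau_i-2^{-i}L|+\sum_{\ell\in\mathcal H_i}\|q^\ell\tau_i\|_{\mathbb T}\le\frac{\min(h,\gamma)}{4p}. \tag{4.3}
$$
*Then $\mathcal D_r(q)$ fits at most $\exp\big(C(p^2+m2^\mu)(p+\log m)\big)$ patterns.*

*Proof.* For $\omega\subseteq\{1,\dots,p\}$, put $x_\omega=h/2+\sum_{i\in\omega}\tau_i$. By (4.3), these $N$ points lie one in each core.

Let $G_B(x)$ be the ordered product of the factors $R_{\ell+1}Z(w_\ell x)$ over $\ell\in B$. Replace every $G_B(x_\omega)$ by $G_B(x_{\omega\cap V_B})$. This changes $f(x_\omega)$ by at most
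$$
\sum_{i=1}^p\sum_{\ell\in\mathcal H_i}\|q^\ell\tau_i\|_{\mathbb T}\le\gamma/4.
$$
The modified values are determined by the first $p^2$ switches, the rotations $R_0,\dots,R_{p^2}$, and at most $m2^\mu$ block values.

Round all these rotations to a fixed $\delta$-net of $SO(3)$ of size $O(\delta^{-3})$, where $\delta=\gamma/(2(p^2+1+m))$. Each output changes by at most a further $\gamma/2$. The rounded data therefore determine any pattern that $f$ fits. There are at most $2^{p^2}(C/\delta)^{3(p^2+1+m2^\mu)}$ choices of these data. ∎

The right side of (4.3) is $e^{-O(p)}$. In every application the left side will be $O(e^{-cp^2})$.

### 4.4 Simultaneous almost periods

The shifts $\tau_i$ come from the classical trace construction of Pisot and Salem [20], which we apply successively on many ranges of exponents.

**Lemma 4.4 (Almost periods).** *Let $q>1$ be algebraic of degree $d$, and let $\theta>0$. Suppose that integers $0=b_0<a_1<b_1<\dots<a_J<b_J$ satisfy*
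$$
(a_j-b_{j-1})\log q-(b_j-a_j)\log(M/q)\ge(d+1)\theta a_j,\qquad \log b_j\le\theta a_j/2. \tag{4.4}
$$
*For every real $y$ there is a real $\tau$ with*
$$
|\tau-y|+\sum_{j=1}^J\ \sum_{a_j\le\ell<b_j}\|q^\ell\tau\|_{\mathbb T}\le C(q,\theta)\,e^{-\theta a_1/2}.
$$

*Proof.* We first treat one range. Given integers $0\le a<b$, a real $y$ and $0<\delta\le1$, we claim that some $\tau$ satisfies
$$
|\tau-y|\le C\delta^{-d}(M/q)^{b-a}q^{-a},\qquad \|q^\ell\tau\|_{\mathbb T}\le\delta\quad(a\le\ell<b). \tag{4.5}
$$

Let $\mathcal O$ be the ring of integers of $\mathbb Q(q)$. Write $\beta_1=\beta,\beta_2,\dots,\beta_d$ for the images of $\beta$ under the embeddings of this field. The denominator ideal $\mathfrak b=\{\beta\in\mathcal O:\beta q\in\mathcal O\}$ has norm $a_*$, by Gauss's lemma. Put $\mathfrak a=\mathfrak b^{\,b-a}$, so that $q^j\mathfrak a\subseteq\mathcal O$ for $0\le j\le b-a$.

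Let $t_1,\dots,t_d$ be positive and equal on complex conjugate embeddings, with product $C_1a_*^{\,b-a}$. For a suitable $C_1$ depending only on the field, Minkowski's theorem gives a nonzero $\xi\in\mathfrak a$ with $|\xi_i|\le t_i$ for all $i$.

The lattice $\mathcal O$ has a finite covering radius $C_2$ in the maximum norm over embeddings. Approximate the point $(yq^a/(2\pi\xi_1),0,\dots,0)$ by an element of $\mathcal O$ and multiply by $\xi$. This gives $\beta\in\mathfrak a$ with
$$
|\beta_1-yq^a/(2\pi)|\le C_2t_1,\qquad |\beta_i|\le C_2t_i\quad(i\ge2).
$$
Choose $t_i=\delta\max(1,|q_i|)^{a-b}/(2\pi dC_2)$ for $i\ge2$. Then $t_1\le C\delta^{-d}(M/q)^{b-a}$.

Set $\tau=2\pi\beta q^{-a}$. For $a\le\ell<b$, the trace of $\beta q^{\ell-a}$ is an integer, and the embeddings $i\ge2$ contribute at most $\delta/(2\pi)$ to it. This proves (4.5).

Now start from $y$ and apply (4.5) successively to the ranges $[a_j,b_j)$, with $\delta_j=e^{-\theta a_j}$. By (4.4), step $j$ moves the current point by at most $Ce^{-\theta a_j}q^{-b_{j-1}}$. It therefore adds at most $Ce^{-\theta a_j}$ to the total error on all earlier ranges. Its own range contributes at most $b_j\delta_j\le e^{-\theta a_j/2}$. Summing over the distinct integers $a_j$ completes the proof. ∎

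## Appendix A. Supplementary Proofs

### A.1 Proof of Theorem 2.1

**Part (a).** Put $\nu=\pi/L$. Every $g$ in the unit ball of $C(I)$ has the form $G(\nu x)$, where $G$ is continuous, $2\pi$-periodic and bounded by one. Its Fejér means satisfy the hypothesis of (F1) and converge uniformly.

For every $k$, multiplying the dense set in (F2) by $q^k$ shows that $\nu$ is approximated arbitrarily well using only layers $\ell\ge k$. We can thus choose as many successive disjoint intervals as Lemma 4.1 requires, with any $\delta>0$.

**Part (b).** Passing to a subinterval, assume $L\le2\pi$. We show that for large $p$ at most $\exp(O(p^3))$ patterns are fitted, uniformly in $r>p^2$. The classes increase with $r$, so some pattern is then fitted at no depth. Both assertions follow from (4.2).

*Suppose $q$ is Pisot.* This includes $q=2$. Choose $j=O(p)$ with $2\pi q^{-j}\le\min(h,\gamma)/(8p)$. Let $\tau_i=2\pi n_iq^{-j}$, $n_i\in\mathbb Z$, be nearest to $2^{-i}L$, so that $|n_i|\le Cq^j$.

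Let $\rho\in(0,1)$ bound the moduli of the other conjugates of $q$. Powers of $q$ have integer trace, so
$$
\sum_{\ell\ge p^2}\|q^\ell\tau_i\|_{\mathbb T}\le Cq^j\rho^{\,p^2-j}.
$$
For large $p$, Lemma 4.3 applies with one block and no visible bits, and gives the required count.

*Suppose $q>2$.* Use (4.1) with $k=p^2$. Expand each later encoding gate that is switched on into its terms of frequency $0$ and $\pm q^\ell$. The zero-frequency term is the projection $\mathbf e\mathbf e^\top$. Selecting it in every such gate gives $f_0(x)=\bar u\cdot v(x)$, with $\bar u$ constant and $|\bar u|\le1$.

Every frequency of $f-f_0$ has a highest nonzero coefficient at some index $n\ge k$. Its modulus is therefore at least
$$
q^n-\sum_{\ell<n}q^\ell\ge\frac{q-2}{q-1}\,q^{p^2}=:\Gamma.
$$
Bohr's inequality [21] states that a trigonometric sum $F$ with no frequency in $(-\Gamma,\Gamma)$ has a primitive bounded by $\pi\|F\|_{L^\infty(\mathbb R)}/(2\Gamma)$. Since $|f-f_0|\le2$, its mean over any core has modulus at most $4\pi/(h\Gamma)\le\gamma/4$.

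Now round $\bar u,R_0,\dots,R_k$ to precision $\gamma/(2k+4)$, keeping $\bar u$ in the unit ball. Together with the first $k$ switches, these data determine every core mean of $f$ to within $\gamma$. They therefore determine any fitted pattern, and they have $\exp(O(p^3))$ possible values. ∎

### A.2 Proof of Proposition 2.2

We may assume $r\ge3$. Cutting before layer three gives $f(x)=\tilde u(8x)\cdot v(x)$, where $\tilde u$ has integer frequencies and $v$ has integer frequencies in $[-7,7]$. For $1\le a,b\le7$,
$$
\hat f(a+8b)=\hat v(a)\cdot\hat{\tilde u}(b)+\hat v(a-8)\cdot\hat{\tilde u}(b+1).
$$
This $7\times7$ matrix has rank at most six, as does the corresponding matrix of $\lambda f+\lambda_0$. The matrix of $g$ is half the identity, so their Frobenius distance is at least $1/2$.

The frequencies $a+8b$ are distinct and positive. Including their negatives, Parseval's identity gives mean-square error at least $1/2$. The mean square of $g$ is $7/2$. ∎

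### A.3 Proof of Theorem 2.3: lower bounds

We choose blocks so that the maximal intervals $[a_j,b_j)$ of each $\mathcal H_i$ satisfy (4.4), with $\theta$ independent of $p$. Since $a_1\ge p^2$, Lemma 4.4 then gives (4.3) for large $p$. Blocks are truncated at depth $r$, which preserves (4.4).

**Part (a).** Here $M=q$. Put
$$
\theta=\frac{\log q}{2(d+1)},\qquad K_0=p^2,\qquad K_{t+1}=\lfloor e^{\theta K_t/4}\rfloor.
$$
For large $p$ we have $K_{t+1}>2^pK_t$ for all $t$. Divide $[K_t,K_{t+1})$ into $p+1$ blocks:

- for $1\le i\le p$, the block $[2^{i-1}K_t,2^iK_t)$ sees only bit $i$;
- the block $[2^pK_t,K_{t+1})$ sees no bit.

The maximal intervals of $\mathcal H_i$ are $[K_0,2^{i-1}K_0)$, when this is nonempty, and the intervals $[2^iK_t,2^{i-1}K_{t+1})$. Each has $a_j-b_{j-1}\ge a_j/2$, which is the first condition in (4.4). An interval starting in $[K_t,K_{t+1})$ also satisfies
$$
\log b_j\le p\log2+\theta K_t/4\le\theta a_j/2,
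$$
which is the second.

Since $K_{t+2}\ge e^{K_t}$, there are $m=O(pn)$ blocks below depth $r$, where $n=\log^*r$. Also $\mu=1$.

Take $N=2^p$ between $An\log^2n$ and $2An\log^2n$, for a constant $A$. Once $n$ is large in terms of $A$, we have $p\le2\log_2n$. Lemma 4.3 then bounds the number of fitted patterns by $\exp(Cn\log^2n)$, with $C$ independent of $A$. For $A>C/\log2$ this is less than $2^N$, and (4.2) gives the bound.

**Part (b).** Fix integers $1\le t<T$ with $\kappa<T/t<\kappa+\eta/s$. The function
$$
\varphi(\lambda)=(1-\lambda^{t-T})\log q-(\lambda^t-1)\log(M/q)
$$
vanishes at $1$, and $\varphi'(1)=T\log q-t\log M>0$. Fix $\lambda>1$ with $\varphi(\lambda)>0$, and put $\theta=\varphi(\lambda)/(2d+2)$.

For $k\ge0$, let block $k$ be $[\lceil p^2\lambda^k\rceil,\lceil p^2\lambda^{k+1}\rceil)$. Hide bit $i$ from block $k$ exactly when $k-i$ is congruent modulo $T$ to one of $0,\dots,t-1$.

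Each maximal interval of $\mathcal H_i$ consists of at most $t$ blocks, and consecutive intervals are separated by $T-t$ blocks. Hence
$$
b_j\le\lambda^ta_j+1,\qquad b_{j-1}\le\lambda^{t-T}a_j+1.
$$
The left side of the first inequality in (4.4) is thus at least $\varphi(\lambda)a_j-\log M$. Both inequalities hold for large $p$.

There are $m=O(\log r)$ blocks. Each hides at least $t\lfloor p/T\rfloor$ bits, so $2^\mu\le2^tN^{1-t/T}$. Choose $N=2^p$ within a factor two of $(\log r)^{\kappa+\eta/s}$. Then $m2^\mu=O(N^{1-c})$ and $\log m=O(p)$. By Lemma 4.3 only $e^{o(N)}$ patterns are fitted, and (4.2) completes the proof. ∎

### A.4 Proof of Theorem 2.3: upper bounds

By Jackson's theorem and a rescaling, every $g\in\mathcal F_s$ is within $CD^{-s}$ of a polynomial as in (F1). By Lemma 4.1, it suffices to find $D$ successive ternary polynomials with values within $\delta=D^{-s-1}$ of $1$.

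Suppose that the layers from $k\ge\log(1/\delta)$ onward are unused, and that a residual $t\in[\delta,1]$ remains to be represented. Choose the least $n\ge3$ with $\Delta(n)\le tq^{-k}$, and then the largest $j$ with $q^j\Delta(n)\le t$. We have $k\le j\le Cn$, by the lower bound in Lemma 4.2.

Shifting a polynomial that attains $\Delta(n)$ by $j$ places gives a value in $(t/q,t]$. It uses only layers in $[k,k')$, where $k'=j+n$. Since $tq^{-k}\ge e^{-2k}$, Lemma 4.2 yields
$$
k'\le Ck\quad\text{if } q \text{ is not Salem},\qquad k'\le\exp\exp\exp(Ck)\quad\text{if } q \text{ is Salem}.
$$

This step multiplies the residual by at most $1-1/q$. Starting from $t=1$, the residual falls below $\delta$ after $O(\log D)$ steps, and the polynomials used have disjoint supports.

Begin at $k=\lceil\log(1/\delta)\rceil$ and repeat the procedure $D$ times. After $O(D\log D)$ steps, the depth satisfies $\log r=O(D\log D)$ in the first case and $\log^*r=O(D\log D)$ in the second. The error is $O(D^{-s})$. Solving for $D$ gives both bounds. ∎

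### A.5 Proofs of Propositions 2.4 and 2.5

**Proposition 2.4.** For universality, repeat the proof of Theorem 2.1(a) with (F4) in place of (F2). The intervals can now be chosen adjacent, with all coefficients nonzero.

Let $q=\sqrt2$. The $\pm1$-combinations of layers $k,\dots,3k-1$ are the numbers $q^k(a+b\sqrt2)$, where $a,b$ are arbitrary odd integers of modulus less than $2^k$. Because $\sqrt2$ has bounded partial quotients, its first $B$ multiples are $C/B$-dense modulo one.

Write $a=2a'+1$ and $b=2b'+1$, with $0\le b'\le2^{k-3}$. For large $k$ we obtain admissible $a,b$ with $|a+b\sqrt2-q^{-k}|\le C2^{-k}$. This interval of layers therefore represents $1$ to within $Cq^{-k}$.

Start at a sufficiently large multiple of $\log D$, and use $D$ adjacent intervals of this form. Lemma 4.1 gives error $O(D^{-s})$ at depth $O(3^D\log D)$. ∎

**Proposition 2.5.** Sufficiency follows as in Theorem 2.1(a).

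For necessity, suppose that the family is universal on every interval and that $\Omega_k$ misses an open interval $J$. Put $\chi=1-2\cdot\mathbf 1_{[0,1]}$, and choose outputs $f_n\to\chi$ in $L^1_{\rm loc}(\mathbb R)$. Write $f_n=u_n\cdot v_n$ as in (4.1).

Along a subsequence, the first $k$ switches are constant and $R_0,\dots,R_k$ converge. Then $v_n$ converges uniformly to a unit-vector trigonometric sum $v$ with finite spectrum $F$. Moreover,
$$
|u_n-\chi v_n|^2=2-2\chi f_n\longrightarrow0\quad\text{in }L^1_{\rm loc}.
$$
By boundedness, $u_n\to\chi v$ as tempered distributions. The Fourier transform of $\chi v$ therefore vanishes on $J$.

It follows that the transform of $\mathbf 1_{[0,1]}v=(v-\chi v)/2$ vanishes on $J\setminus F$. This transform is entire, so $v=0$ on $[0,1]$. That contradicts $|v|=1$. ∎

### A.6 Proof of Lemma 4.2

The nonzero algebraic integer $a_*^n\Delta(n)$ has all its conjugates bounded by $e^{Cn}$. Taking its norm gives the lower bound.

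For the upper bounds, put $A=1/(q-1)$. For a binary word $\mathbf a=a_1\cdots a_n$, define
$$
P_{\mathbf a}(z)=\sum_{i=1}^na_iz^{n-i},\qquad J_{\mathbf a}=q^{-n}\big(P_{\mathbf a}(q)+[0,A]\big).
$$
We call $P_{\mathbf a}(q)$ the *value* and $J_{\mathbf a}$ the *cylinder* of the word. Since $q<2$, we have $J_{\mathbf a}=J_{\mathbf a0}\cup J_{\mathbf a1}$. Let $X_n\subset[0,Aq^n]$ be the set of values of words of length $n$. Distinct elements of $X_n$ differ by at least $\Delta(n)$.

**The non-Salem case.** It suffices to find $\vartheta>q$ with $|X_n|\ge\vartheta^n$ for all $n$. If $q$ is not an algebraic integer, then $|X_n|=2^n$.

Otherwise, $q$ has a conjugate $\alpha\ne q$ with $|\alpha|>1$. Truncating the series in (F3) gives ternary polynomials $Q(z)=\sum_{i\le j}s_iz^{j-i}$ with $|Q(q)|\le A$ and $|Q(\alpha)|\to\infty$. Fix one with $|Q(\alpha)|>1/(|\alpha|-1)$. Conjugation excludes $Q(q)=\pm A$.

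Write $Q=P_{\mathbf a}-P_{\mathbf b}$ with words of equal length. Their cylinders overlap in a nondegenerate interval.

Call two words *separated* if no equally long extensions of them have the same value. Words with disjoint cylinders are separated. So are $\mathbf a$ and $\mathbf b$: equality after appending $j$ letters would give $|\alpha|^j|Q(\alpha)|\le\sum_{i<j}|\alpha|^i$, contrary to the choice of $Q$.

Choose an extension $\mathbf b'$ of $\mathbf b$ with $J_{\mathbf b'}\subset J_{\mathbf a}$. By Vitali's covering theorem, there are finitely many disjoint cylinders in $[0,A]\setminus J_{\mathbf a}$ of total length greater than $A-|J_{\mathbf a}|-|J_{\mathbf b'}|$. Their words, together with $\mathbf a$ and $\mathbf b'$, form a pairwise separated set $\mathcal W$ with $\sum_{\mathbf c\in\mathcal W}q^{-|\mathbf c|}>1$. Define $\vartheta>q$ by $\sum_{\mathbf c\in\mathcal W}\vartheta^{-|\mathbf c|}=1$.

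Distinct sequences of words from $\mathcal W$ with the same total length have distinct values, as one sees by cancelling their common initial words. Hence $\sum_n|X_n|\vartheta^{-n}=\infty$. Since $|X_{n+n'}|\le|X_n||X_{n'}|$, Fekete's lemma gives $\inf_n|X_n|^{1/n}\ge\vartheta$.

**The Salem case.** We make quantitative the maximal-overlap argument in the proof of [16, Theorem 1.11]. Let $H(n)$ be the largest number of distinct cylinders of level $n$ through one point. When $H(n)\ge2$, we have $\Delta(n)\le A/(H(n)-1)$.

We claim that for each $n\ge2$ there is an $n'\le n^C$ with $H(n')\ge H(n)+1$. Iterating the claim and using the monotonicity of $\Delta$ proves the lemma.

Let $Y_j$ be the set of values in $(-A,A)$ of ternary polynomials of degree less than $j$. These sets increase, and
$$
Y_{j+1}=(qY_j+\{0,\pm1\})\cap(-A,A).
$$
Their union is infinite by (F2), so each inclusion is strict and $|Y_j|\ge j$.

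Only $O(T^d)$ integers of $\mathbb Q(q)$ have all their conjugates bounded by $T\ge1$. For large $j$, some $Q(q)\in Y_j$ therefore has a conjugate with $|Q(\alpha)|\ge cj^{1/d}$. Necessarily $|\alpha|=1$, since $Q(q)$ and the values at conjugates inside the unit disc are bounded.

Write $Q=P_{\mathbf a}-P_{\mathbf b}$ with words of length $j$. The overlap $J_{\mathbf a}\cap J_{\mathbf b}$ is an end segment of $J_{\mathbf a}$, of relative length $1-(q-1)|Q(q)|$. This number is a positive algebraic integer whose other conjugates have modulus at most $3j$, so it is at least $(3j)^{-d}$. Appending $j_0=O(\log j)$ zeros or ones to $\mathbf a$ thus gives a word $\mathbf a'$ with $J_{\mathbf a'}\subset J_{\mathbf b}$.

Prefix $\mathbf a'$ to a family of words attaining $H(n)$. This gives $H(n)$ distinct cylinders of level $n'=j+j_0+n$ through a point of $J_{\mathbf b}$. Some extension of $\mathbf b$ of length $n'$ also has a cylinder through that point.

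If this cylinder equalled one of the others, conjugation would give $|Q(\alpha)|\le j_0+n$. That is false when $j=n^{C'}$ for a large integer constant $C'$. Hence $H(n')\ge H(n)+1$. ∎
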